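# The CVaR Minimization Formula by Splitting the Loss Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the Rockafellar–Uryasev minimization formula for conditional value-at-risk, for any integrable loss and any confidence level strictly between 0 and 1. The loss distribution is written as a mixture of its tail distribution and the part that remains. The function to be minimized then equals conditional value-at-risk plus two nonnegative terms, and each term determines one endpoint of the interval of minimizers. The proof needs no differentiation, no interchange of integrals, no quantile transform and no separate treatment of probability atoms.

**Key Words:** Conditional value-at-risk, value-at-risk, expected shortfall, tail distributions, mixtures, scenarios

## 1 Introduction

A decision made under uncertainty is often judged by the worst part of its loss distribution. Value-at-risk (VaR) marks where that part begins, and conditional value-at-risk (CVaR) is its mean. Both can be obtained by minimizing one convex function of a real variable, and this is the basis of their use in computation.

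Rockafellar and Uryasev introduced the minimization formula in [9]. Its extension to all integrable losses, together with a description of all the minimizers, is the main result of [10], stated there as Theorem 10. The difficulty of the general case is that the distribution function may jump across the confidence level or stay at that level over an interval.

Several proofs are known. The one in [10] computes one-sided derivatives. Acerbi and Tasche [2] invoke the classical description of quantiles as minimizers, for which Valadier [11] gives two proofs. One can also integrate the survival function (see Embrechts and Wang [3]) or use the conjugacy between integrated distribution and quantile functions [6, 8]. Howlett and Piantadosi [7] give a direct proof as well. I have seen only the abstract of [7], so the comparisons below do not cover it. The shortest arguments I know first represent CVaR as an integral of quantiles, or as an expectation with a fractional weight on the atom at VaR, and then apply a pointwise inequality.

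The proof given here dispenses with that first step. CVaR is defined in [10] as the mean of a certain distribution, and that distribution is already one component of a mixture making up the loss. Taking one expectation under the mixture yields an identity that shows the minimum value, its attainment and both endpoints of the set of minimizers together.

The theorem, the tail distribution and the idea of splitting probability at the confidence level all belong to [10]. The mixture is an elementary observation for which I claim no novelty. The contribution is its use as a complete proof, which I have not seen elsewhere in this form. After the definitions and the proof, I compare it with the closest earlier arguments, derive the usual consequence for optimization, and work out a scenario example.

## 2 VaR, CVaR and the Tail Distribution

Let $z=f(x,y)$ be the loss caused by a decision $x\in X$ and a random vector $y$. Assume, as in [10], that $f(x,\cdot)$ is measurable and $E\{|f(x,y)|\}<\infty$ for each $x\in X$. Continuity in $x$, also assumed there, will not be needed. Until Section 4 the decision is fixed and omitted from the notation.

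Fix $\alpha\in(0,1)$, and write $\Psi(t)=P\{z\le t\}$ and $[t]^+=\max\{0,t\}$. The following definitions are those of [10].

**Definition 1** (VaR and upper VaR). *The $\alpha$-VaR and the upper $\alpha$-VaR of $z$ are*

$$\zeta_\alpha=\min\{t\mid \Psi(t)\ge\alpha\},\qquad \zeta_\alpha^+=\inf\{t\mid\Psi(t)>\alpha\}.$$

Since $\Psi$ is nondecreasing and right-continuous with limits 0 and 1, the minimum exists and $-\infty<\zeta_\alpha\le\zeta_\alpha^+<\infty$. Put another way, the definition says

$$\zeta\ge\zeta_\alpha\iff\Psi(\zeta)\ge\alpha,\qquad\qquad \zeta\le\zeta_\alpha^+\iff\Psi(t)\le\alpha\ \text{ for all }t<\zeta. \tag{1}$$

**Definition 2** (CVaR). *The $\alpha$-CVaR of $z$ is the mean $\phi_\alpha$ of the $\alpha$-tail distribution, whose distribution function is*

$$\Psi_\alpha(t)=\frac{[\Psi(t)-\alpha]^+}{1-\alpha}. \tag{2}$$

In [10] this function is written as $0$ for $t<\zeta_\alpha$ and $(\Psi(t)-\alpha)/(1-\alpha)$ for $t\ge\zeta_\alpha$, which is the same by (1). The form (2) appears, for instance, in [4].

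## 3 Proof of the Minimization Rule

The function to be minimized is

$$F_\alpha(\zeta)=\zeta+\frac1{1-\alpha}E\{[z-\zeta]^+\},\qquad\zeta\in\mathbb R.$$

**Theorem 3** (Rockafellar–Uryasev formula [10, Theorem 10]). *If $E\{|z|\}<\infty$ and $\alpha\in(0,1)$, then $F_\alpha$ is finite, convex and continuous, and*

$$\min_\zeta F_\alpha(\zeta)=\phi_\alpha,\qquad \operatorname*{argmin}_\zeta F_\alpha(\zeta)=[\zeta_\alpha,\zeta_\alpha^+].$$

*Thus the minimizers form a nonempty compact interval, $\zeta_\alpha$ is one of them, and $F_\alpha(\zeta_\alpha)=\phi_\alpha$.*

**Proof.** The expression $[z-\zeta]^+$ is convex in $\zeta$ and at most $|z|+|\zeta|$. So $F_\alpha$ is finite and convex, and therefore continuous.

Put $B_\alpha=\min\{\Psi,\alpha\}/\alpha$. Like $\Psi_\alpha$, this is a distribution function, being nondecreasing and right-continuous with limits 0 and 1. Let $u$ and $v$ be random variables with distribution functions $\Psi_\alpha$ and $B_\alpha$, respectively. Since

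$$\Psi=[\Psi-\alpha]^++\min\{\Psi,\alpha\}=(1-\alpha)\Psi_\alpha+\alpha B_\alpha,$$

and a distribution function determines its law, the law of $z$ is the mixture of the laws of $u$ and $v$ with weights $1-\alpha$ and $\alpha$. In particular $u$ and $v$ are integrable, and $E\{u\}=\phi_\alpha$ by definition. Using the mixture, and then $\zeta+[u-\zeta]^+=u+[\zeta-u]^+$, we get

$$\begin{aligned}
F_\alpha(\zeta)&=\zeta+E\{[u-\zeta]^+\}+\frac{\alpha}{1-\alpha}E\{[v-\zeta]^+\}\\
&=\phi_\alpha+E\{[\zeta-u]^+\}+\frac{\alpha}{1-\alpha}E\{[v-\zeta]^+\}.
\end{aligned}\tag{3}$$

The last two terms are nonnegative, and by (1),

$$\begin{aligned}
E\{[\zeta-u]^+\}=0&\iff u\ge\zeta\text{ a.s.}\iff\Psi_\alpha(t)=0\text{ for all }t<\zeta\iff\zeta\le\zeta_\alpha^+,\\
E\{[v-\zeta]^+\}=0&\iff v\le\zeta\text{ a.s.}\iff B_\alpha(\zeta)=1\iff\zeta\ge\zeta_\alpha.
\end{aligned}$$

Hence $F_\alpha(\zeta)\ge\phi_\alpha$, with equality exactly on the nonempty interval $[\zeta_\alpha,\zeta_\alpha^+]$. □

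Identity (3) has a plain reading. Call $u$ the tail of the loss and $v$ its body. A threshold $\zeta$ costs CVaR, plus a penalty for any tail lying below it, plus a penalty for any body lying above it. The optimal thresholds are those that separate body from tail.

**Note** (relation to earlier arguments). The saving can be measured by listing what each route needs in order to pass from Definitions 1 and 2 to the whole of Theorem 3.

*Derivatives or integrated distribution functions.* The proof in [10] takes limits of difference quotients from both sides, examines the slopes at infinity to obtain attainment, and applies the optimality condition for convex functions. Alternatively, Fubini's theorem gives $E\{[z-\zeta]^+\}=\int_\zeta^\infty(1-\Psi(t))\,dt$, after which thresholds on either side of VaR can be compared with VaR. These steps locate the minimizers. A further calculation identifies the minimum value with the tail mean.

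*The quantile function.* With $q(s)=\zeta_s$, a familiar argument runs

$$E\{[z-\zeta]^+\}=\int_0^1[q(s)-\zeta]^+ds\ \ge\ \int_\alpha^1(q(s)-\zeta)\,ds=(1-\alpha)(\phi_\alpha-\zeta).$$

The first equality is the quantile transform theorem. The last requires the representation of the tail mean as an integral of quantiles (cf. [2, Proposition 3.2]). To describe all the minimizers, one also identifies the one-sided limits of $q$ at $\alpha$ with $\zeta_\alpha$ and $\zeta_\alpha^+$.

*A fractional indicator.* Following [1] and [2, (3.4)–(3.7)], in the manner of the Neyman–Pearson lemma (see also [5]), one takes a weight $w$ equal to 1 above VaR, 0 below it, and a suitable fraction at VaR if there is an atom. The inequality $[z-\zeta]^+\ge w(z-\zeta)$ then gives the lower bound. Beforehand, one must construct $w$ by cases and verify that $0\le w\le1$, that $E\{w\}=1-\alpha$, and that $E\{wz\}=(1-\alpha)\phi_\alpha$.

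The last two arguments are the closest to the present one, and they rest on the same underlying inequality. Each builds a model of the tail on a probability space carrying the loss, and must then check that model against the definition of CVaR. In (3), no expectation involves more than one of the random variables, so no joint model is needed. The construction and its verification are both replaced by the arithmetic identity $s=[s-\alpha]^++\min\{s,\alpha\}$.

## 4 Minimization over Decisions

With the dependence on $x$ restored, the optimization shortcut of [10, Theorem 14] follows as it does there.

**Corollary 4** (joint minimization). *Under the assumptions of Section 2, a pair $(x^*,\zeta^*)$ minimizes $F_\alpha(x,\zeta)$ over $X\times\mathbb R$ if and only if $x^*$ minimizes $\phi_\alpha(x)$ over $X$ and $\zeta_\alpha(x^*)\le\zeta^*\le\zeta_\alpha^+(x^*)$.*

**Proof.** By Theorem 3 the two problems have the same infimum $m$, and

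$$F_\alpha(x^*,\zeta^*)\ge\phi_\alpha(x^*)\ge m.$$

The first inequality is an equality exactly when $\zeta^*$ lies in the stated interval. The second is an equality exactly when $x^*$ minimizes $\phi_\alpha$. □

## 5 An Example with Three Scenarios

Let the loss take the values $0$, $1$, $5$ with probabilities $0.7$, $0.2$, $0.1$. Two confidence levels show how (3) covers both irregular situations mentioned in the introduction.

**A jump across the confidence level.** For $\alpha=0.8$, the tail $u$ takes the values 1 and 5 with equal probability, so $\phi_\alpha=3$. The body $v$ takes the values 0 and 1 with probabilities $7/8$ and $1/8$. Identity (3) reads

$$F_{0.8}(\zeta)=3+\Big(\tfrac12[\zeta-1]^++\tfrac12[\zeta-5]^+\Big)+\Big(\tfrac72[-\zeta]^++\tfrac12[1-\zeta]^+\Big).$$

Body and tail share the atom at 1, so $\zeta=1$ is the only threshold that separates them. It is the unique minimizer.

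**A flat stretch at the confidence level.** For $\alpha=0.9$, the tail is concentrated at 5, so $\phi_\alpha=5$. The body takes the values 0 and 1 with probabilities $7/9$ and $2/9$. Now

$$F_{0.9}(\zeta)=5+[\zeta-5]^++\Big(7[-\zeta]^++2[1-\zeta]^+\Big).$$

The minimizers fill the gap between body and tail, which is $[1,5]=[\zeta_\alpha,\zeta_\alpha^+]$.

## References

[1] C. Acerbi, C. Nordio and C. Sirtori, Expected shortfall as a tool for financial risk management, arXiv:cond-mat/0102304 (2001).

[2] C. Acerbi and D. Tasche, On the coherence of expected shortfall, *Journal of Banking and Finance* 26 (2002), 1487–1503.

[3] P. Embrechts and R. Wang, Seven proofs for the subadditivity of expected shortfall, *Dependence Modeling* 3 (2015), 126–140.

[4] T. Fissler, F. Liu, R. Wang and L. Wei, Elicitability and identifiability of tail risk measures, arXiv:2404.14136 (2024).

[5] H. Föllmer and A. Schied, *Stochastic Finance: An Introduction in Discrete Time*, de Gruyter, Berlin, 2002.

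[6] A. A. Gushchin and D. A. Borzykh, Integrated quantile functions: properties and applications, *Modern Stochastics: Theory and Applications* 4 (2017), 285–314.

[7] P. Howlett and J. Piantadosi, A note on conditional value at risk (CVaR), *Optimization* 56 (2007), 629–632.

[8] W. Ogryczak and A. Ruszczyński, Dual stochastic dominance and related mean-risk models, *SIAM Journal on Optimization* 13 (2002), 60–78.

[9] R. T. Rockafellar and S. Uryasev, Optimization of conditional value-at-risk, *Journal of Risk* 2 (2000), 21–41.

[10] R. T. Rockafellar and S. Uryasev, Conditional value-at-risk for general loss distributions, *Journal of Banking and Finance* 26 (2002), 1443–1471. Statement numbers refer to the version of November 28, 2001.

[11] M. Valadier, Quantiles as minimizers, arXiv:1411.2732 (2014).
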